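\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\err{\mathcal E}\def\one{\mathbf 1}\def\tX{\widetilde X}
\def\opt{\operatorname{opt}}\def\co{\operatorname{conv}}
\def\dist{\operatorname{dist}}\def\eps{\varepsilon}

\begin{document}
\title{Relative-error reduction for archetypal analysis\\ in optimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Archetypal analysis summarizes $N$ data points by $k$ of their convex combinations. Han, Osting, Wang and Xu reduced the dimension and the representation cardinality of this problem, at the price of an additive error $8\sigma_{p+1}$ and a number of random projections exponential in the reduced dimension $p$. We remove both costs. For every dataset, polynomial-time preprocessing gives a problem in dimension $O(k+\eps^{-1}\sqrt{N\log(1/\eps)})$ whose solutions are within a factor $1+\eps$ of optimal, and these solutions can be rounded to use $O(\sqrt{kN/\eps}+k^2)$ data points. If $k$, $\eps$ and the ratio of the data radius to the optimal error are fixed, the dimension is $O(\log N)$ and the number of candidate points is bounded. No spectral decay, curvature gap or general position is assumed. We also prove lower bounds. Every reduction with relative error needs dimension of order $\sqrt N$. Our dimension is optimal up to a constant among embeddings that preserve the whole objective, and so is our support size, once $N$ is large in terms of $k$ and $\eps$.
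\end{abstract}

\section{Introduction}

Archetypal analysis (AA), due to Cutler and Breiman \cite{CB}, fits a polytope with $k$ vertices inside the convex hull of a dataset. Let $X=[x_1,\dots,x_N]\in\R^{d\times N}$ and $1\le k\le N$. Call a pair $A\in\R^{N\times k}$, $B\in\R^{k\times N}$ \emph{feasible} if both matrices are column stochastic. The problem is to find
\begin{equation}\label{aa}
\opt(X)=\min_{(A,B)\text{ feasible}}\err_X(A,B),\qquad
\err_X(A,B)=\frac1{\sqrt N}\|X-XAB\|_F .
\end{equation}
The columns of $XA$ are the archetypes.

Solvers for \eqref{aa} become slow when $d$ and $N$ are large. One remedy is to replace $X$ by a matrix $\tX\in\R^{r\times N}$ with few rows, and to build the archetypes from a subset $T\subseteq[N]$ of the points. This gives the \emph{reduced problem}
\begin{equation}\label{red}
\min\{\err_{\tX}(A,B):\ (A,B)\text{ feasible},\ A\text{ supported on }T\}.
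\end{equation}
We ask how small \eqref{red} can be if its solutions must have error at most $(1+\eps)\opt(X)$ on the original data.

\subsection{Related work}

The closest work is that of Han, Osting, Wang and Xu \cite{HOWX}. They combine a block Krylov method \cite{MM} with the curvature-based approximate convex hull of Graham and Oberman \cite{GO}, and obtain error $(1+\eps)(\opt(X)+8\sigma_{p+1}(X))$ in dimension $p$. To our knowledge this has remained the best guarantee for \eqref{red}. Mair, Boubekki and Brefeld \cite{MBB} restrict AA to the extreme points of the data. The coresets of Mair and Brefeld \cite{MB} shorten the sum in the objective, with additive error. Blum, Har-Peled and Raichel \cite{BHR} compute sparse approximate hulls with error measured against the diameter. See \cite{survey} for a recent survey of AA.

For $k$-means, relative error is achievable in a dimension depending only on $k$ and $\eps$ \cite{FSS,CEMMP}. Those results use that a clustering acts on the data by an orthogonal projection. The matrix $AB$ is not such a projection, and we show that the analogous statement for AA is false.

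Several of our tools have antecedents. Keeping principal components and sketching the remainder appears in \cite{SGD}, and Gaussian widths govern the sketches of convex programs in \cite{PW}. Other borrowed ideas are credited where they are used.

\subsection{Contributions of this paper}

Our main result is Theorem \ref{main}, and Theorems \ref{low1} and \ref{low2} give the corresponding lower bounds.
\begin{itemize}
\item We obtain error $(1+\eps)\opt(X)$, with no additive term, in dimension $O(k+\eps^{-1}\sqrt{N\log(1/\eps)})$ for arbitrary data. The dependence on $N$ is logarithmic when all points lie within $O(\opt(X))$ of the principal subspace.
\item We recover the cardinality bound of \cite{HOWX}, up to a factor exponentially close to one, with one random projection per selected point. We add a second bound that depends on neither $N$ nor $d$.
\item We round any solution to one that uses $O(\sqrt{kN/\eps}+k^2)$ data points.
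\item We show that every reduction, even a nonlinear one, needs dimension $\Omega(k+\sqrt{N/\eps})$ and $\Omega(\sqrt{kN/\eps})$ points. For embeddings that preserve all objective values, we determine the optimal dimension up to a constant.
\end{itemize}
As in \cite{HOWX}, these are preprocessing results. The nonconvex problem \eqref{red} is left to a solver.

\subsection{Outline}

Section \ref{s2} recalls the guarantee of \cite{HOWX}. Sections \ref{s3} and \ref{s4} treat dimension and cardinality, and Section \ref{s5} combines them. Section \ref{s6} contains the lower bounds.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For a matrix $Y$, let $Y_T$ be its columns indexed by a set $T$, let $Y_p$ be a best rank-$p$ approximation, and let $R(Y)$ be the largest column norm. A matrix $A$ is \emph{supported on} $T$ if its other rows vanish. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants. Since $YAB$ has rank at most $k$, and the mean is a possible archetype,
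\begin{equation}\label{basic}
\|Y-Y_k\|_F/\sqrt N\le\opt(Y)\le R(Y).
\end{equation}
Running times refer to real arithmetic. Singular value decompositions, convex quadratic programs, and sampling from Gaussians and spherical caps count as polynomial-time operations.

\section{The approximation scheme of Han, Osting, Wang and Xu}\label{s2}

The scheme of \cite{HOWX} uses an approximate principal subspace and the curvature of the projected data.

\begin{definition}
Let $1\le p\le\min\{d,N\}$. A matrix $L\in\R^{d\times p}$ with orthonormal columns is \emph{admissible} if $E=X-LL^TX$ satisfies $\|E\|_F\le2\|X-X_p\|_F$ and $\|E\|_2\le2\sigma_{p+1}(X)$. We put $\Lambda=\|E\|_F$ and $\rho=R(E)$.
\end{definition}

The leading left singular vectors are admissible. Block Krylov iteration with $O(\log N)$ blocks returns an admissible $L$ with probability at least $0.99$ \cite[Theorem 1]{MM}. We regard an admissible $L$ as given, so probabilities below refer to the later steps. By the definition and \eqref{basic},
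\begin{equation}\label{tail}
\rho\le\min\{2\sigma_{p+1}(X),R(X)\},\qquad
\Lambda\le2\sqrt N\opt(X)\quad\text{if }p\ge\min\{k,d\}.
\end{equation}

\begin{definition}\label{defq}
Let $Y=[y_1,\dots,y_N]\in\R^{r\times N}$ with $r\ge2$, and let $\tau>0$. For a unit vector $v$, let $j(v)$ be the smallest index maximizing $\langle v,y_j\rangle$. The \emph{curvature count} $q(Y,\tau)$ is the least size of a nonempty set $I\subseteq[N]$ such that, for uniformly distributed $v$,
\[
\P[j(v)\notin I]\le\frac\eta{18},\qquad
\eta=\Big(\frac{\tau}{\sqrt2\,\pi R(Y)}\Big)^{r-1}.
\]
If $Y=0$, we set $q(Y,\tau)=1$.
\end{definition}

In \cite{HOWX}, the reduced data are $L^TX$ and $\tau=\eps\opt(X)$. Their parameter $q$ is the curvature count of the reduced data, with the larger radius $R(X)$ used in $\eta$. It is therefore at least $q(L^TX,\tau)$. They assume general position and a gap $\Delta>0$ between the $q$th and $(q+1)$st largest of the probabilities $\P[j(v)=i]$. With about $(q^2\eta^{-2}+\Delta^{-2})\log(N/\delta)$ random projections, their Theorem 5.1 gives, with probability $1-2\delta$,
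\begin{equation}\label{old}
|T|\le\max\{q,p+1\},\qquad
\err_X\le(1+\eps)\big(\opt(X)+8\sigma_{p+1}(X)\big).
\end{equation}

The factor $\eta^{-2}$ is exponential in $p$. The additive term can also overwhelm $\opt(X)$: repeating each point $t$ times leaves $\opt(X)$ unchanged and multiplies $\sigma_{p+1}(X)$ by $\sqrt t$.

\section{Data dimensionality reduction}\label{s3}

A better analysis of the truncated SVD cannot give relative error. Take $k=1$, and let the data be $\pm2e_1,\dots,\pm2e_p,\pm e_{p+1}$ together with copies of $0$. Truncation to rank $p$ sends $e_{p+1}$ to the mean, so $e_{p+1}$ is an optimal archetype for the truncated data. Its true error is at least $1$, whereas $\opt(X)^2=(8p+2)/N$. Thus truncation needs $p$ of order $N$.

We instead keep the directions of the worst-fitted points exactly, and sketch everything that remains.

\begin{algo}[Embedding]\label{A1}
Input: $X$, $L$, and an integer $m\ge1$.
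\begin{enumerate}
\item Let $H$ index the $\min\{m,N\}$ longest columns of $E$.
\item Let $Q$ be an orthonormal basis for the column space of $[L,X_H]$. Put $G=X-QQ^TX$.
\item Draw $S\in\R^{m\times d}$ with independent $\mathcal N(0,1/m)$ entries.
\item Return $\tX=\begin{bmatrix}Q^TX\\ SG\end{bmatrix}$.
\end{enumerate}
\end{algo}

The output has at most $p+2m$ rows and costs $O(dN(p+m))$ operations.

\begin{theorem}\label{embed}
Let $\eps,\delta\in(0,1/2]$ and
\[
\gamma_m=C_1\min\Big\{\frac{\Lambda\sqrt{\log(1/(\eps\delta))}}{m},\ \rho\sqrt{\frac{\log(N/\delta)}m}\Big\}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{vec}
\big|\,\|\tX v\|-\|Xv\|\,\big|\le\eps\|Xv\|+\gamma_m\|v\|_1\qquad\text{for all }v\in\R^N.
\end{equation}
On this event, every feasible pair satisfies
\begin{equation}\label{obj}
|\err_{\tX}(A,B)-\err_X(A,B)|\le\eps\,\err_X(A,B)+2\gamma_m .
\end{equation}
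\end{theorem}

\begin{remark}
The rate $1/m$ combines a factor $m^{-1/2}$ from removing the long columns with another from the sketch. Since $\Lambda$ is at most of order $\sqrt N\opt(X)$, it leads to dimension $\sqrt N$.
\end{remark}

The proof uses the Gaussian width $w(\mathcal K)=\E\sup_{y\in\mathcal K}\langle\xi,y\rangle$, where $\xi\sim\mathcal N(0,I_d)$.

\begin{lemma}[\cite{LMPV}]\label{dev}
There is $C_0\ge1$ such that, for every bounded symmetric set $\mathcal K\subset\R^d$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{y\in\mathcal K}\big|\,\|Sy\|-\|y\|\,\big|\le\frac{C_0}{\sqrt m}\Big(w(\mathcal K)+u\sup_{y\in\mathcal K}\|y\|\Big).
\]
\end{lemma}

We also need a localized width estimate of the kind proved by Bellec \cite{Bel}, with a Frobenius norm in place of the number of points. Applying \v{S}id\'ak's inequality to the polar body is an idea that goes back to Gluskin \cite{Glu}.

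\begin{lemma}\label{width}
Suppose the columns $g_i$ of $G$ have norm at most $b$, where $b>0$. Let $\mathcal K=\{Gv:\|v\|_1\le1\}$ and $\mathcal K_\theta=\{y\in\mathcal K:\|y\|\le\theta\}$. For $\theta>0$ and $\lambda\ge1$,
\[
w(\mathcal K_\theta)\le b\sqrt{2\lambda}+2\theta e^{-\lambda/2}\|G\|_F/b .
\]
\end{lemma}

\begin{proof}
Put $t=b\sqrt{2\lambda}$ and $\mathcal C=\{z:\max_i|\langle z,g_i\rangle|\le t\}$. The function $xe^{-\lambda x}$ decreases on $[1,\infty)$, so for $g_i\ne0$,
\[
\P[|\langle\xi,g_i\rangle|>t]\le e^{-\lambda b^2/\|g_i\|^2}\le e^{-\lambda}\|g_i\|^2/b^2\le1/2.
\]
\v{S}id\'ak's inequality \cite{Sid} states that $\P[\xi\in\mathcal C]\ge\prod_i\P[|\langle\xi,g_i\rangle|\le t]$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get
\[
\P[\xi\in\mathcal C]\ge\exp(-2e^{-\lambda}\|G\|_F^2/b^2).
\]
Gaussian concentration for the $1$-Lipschitz function $\dist(\cdot,\mathcal C)$ gives
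\[
\P[\xi\in\mathcal C]\le\exp\big(-\tfrac12(\E\dist(\xi,\mathcal C))^2\big).
\]
Hence $\E\dist(\xi,\mathcal C)\le2e^{-\lambda/2}\|G\|_F/b$. Comparing $\xi$ with its nearest point in $\mathcal C$ shows that $\langle\xi,y\rangle\le t+\theta\dist(\xi,\mathcal C)$ for all $y\in\mathcal K_\theta$. Take the supremum and then the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{embed}]
If $\Lambda=0$, then $G=0$ and the embedding is exact. Assume $\Lambda>0$. We have $G=(I-QQ^T)E$, and the columns of $G$ indexed by $H$ vanish. Therefore
\[
\|G\|_F\le\Lambda,\qquad R(G)\le\min\{\rho,\Lambda/\sqrt m\}.
\]
We claim that, with probability at least $1-\delta$,
\begin{equation}\label{claim}
\big|\,\|Sy\|-\|y\|\,\big|\le\eps\|y\|+\gamma_m\qquad\text{for all }y\in\mathcal K.
\end{equation}
Which term of $\gamma_m$ is smaller does not depend on $S$, so we may treat the two separately. Put $u=\sqrt{\log(2/\delta)}$. For the second term, apply Lemma \ref{dev} with the standard bound $w(\mathcal K)\le\rho\sqrt{2\log(2N)}$.

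For the first term, set
\[
b=\frac\Lambda{\sqrt m},\qquad \lambda=2\log\frac{4C_0}\eps,\qquad
\theta=\frac{2C_0\Lambda(\sqrt{2\lambda}+u)}{\eps m}.
\]
By Lemmas \ref{dev} and \ref{width}, with probability at least $1-\delta$,
\[
\sup_{y\in\mathcal K_\theta}\big|\,\|Sy\|-\|y\|\,\big|
\le\frac{C_0\Lambda(\sqrt{2\lambda}+u)}m+2C_0\theta e^{-\lambda/2}=\eps\theta .
\]
If $y\in\mathcal K$ and $\|y\|>\theta$, then $\theta y/\|y\|\in\mathcal K_\theta$. So the deviation at any $y\in\mathcal K$ is at most $\eps\max\{\theta,\|y\|\}$. This proves \eqref{claim} for a suitable $C_1$.

Now $\|Xv\|^2=\|Q^TXv\|^2+\|Gv\|^2$ and $\|\tX v\|^2=\|Q^TXv\|^2+\|SGv\|^2$. The left side of \eqref{vec} is thus at most $|\,\|SGv\|-\|Gv\|\,|$, and \eqref{vec} follows from \eqref{claim} by homogeneity. Finally, apply \eqref{vec} to the columns of $I-AB$, each of $\ell_1$ norm at most $2$. The triangle inequality in $\R^N$ gives \eqref{obj}.
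\end{proof}

\section{Representation cardinality reduction}\label{s4}

Throughout this section $Y\in\R^{r\times N}$ is arbitrary, $r\ge2$, $R=R(Y)$ and $\tau>0$.

\begin{definition}
A set $T\subseteq[N]$ is \emph{$(\eps,\tau)$-sufficient} for $Y$ if, for every feasible $(A,B)$, there is a column stochastic $A'$ supported on $T$ with
\[
\err_Y(A',B)\le(1+\eps)\err_Y(A,B)+\tau .
\]
\end{definition}

Our first construction draws directions only where the current hull is deficient. It follows Clarkson's output-sensitive search for extreme points \cite{Cla}. The modification is a random perturbation of each separating direction, which allows a comparison with the curvature count.

\begin{algo}[Adaptive approximate hull]\label{A2}
Input: $Y$ and $\tau$.
\begin{enumerate}
\item Draw a uniform unit vector $v$, and set $T=\{j(v)\}$.
\item For $i=1,\dots,N$, repeat the following while $\dist(y_i,\co(Y_T))>\tau$:
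\begin{enumerate}
\item let $z$ be the point of $\co(Y_T)$ nearest to $y_i$, and put $u=(y_i-z)/\|y_i-z\|$;
\item draw $v$ uniformly from the spherical cap with center $u$ and angular radius $\phi=\arcsin(\tau/(2R))$;
\item add $j(v)$ to $T$.
\end{enumerate}
\item Return $T$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{hull}
Algorithm \ref{A2} uses $|T|$ random directions and at most $N+|T|$ convex quadratic programs. Its output is always $(0,\tau)$-sufficient. With probability at least $1-\delta$,
\[
|T|\le(1+2^{1-r}/\delta)\,q(Y,\tau).
\]
\end{theorem}

\begin{proof}
If $\tau\ge2R$, the inner loop is never entered and $|T|=1$. Suppose $\tau<2R$. In step (a), every $j\in T$ satisfies $\langle u,y_i-y_j\rangle>\tau$ and $\|y_i-y_j\|\le2R$. The angle between $u$ and $y_i-y_j$ is therefore less than $\pi/2-\phi$, so $\langle v,y_i-y_j\rangle>0$. Hence $j(v)\notin T$. Each draw adds a new index, which gives the operation counts.

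In either case, at termination every $y_i$ lies within $\tau$ of $\co(Y_T)$. By convexity, so does every point of $\co(Y)$. Moving each archetype to its nearest point in $\co(Y_T)$ moves each column of $YAB$ by at most $\tau$. Thus $T$ is $(0,\tau)$-sufficient.

It remains to bound $|T|$ when $\tau<2R$. Let $V_r$ be the volume of the unit ball in $\R^r$. The cap projects onto an $(r-1)$-dimensional ball of radius $\sin\phi$, and the sphere has area $rV_r\le2rV_{r-1}$. So the cap has normalized measure at least $(\tau/(2R))^{r-1}/(2r)$. Let $I$ attain the minimum in Definition \ref{defq}. Conditionally on the past, any draw has $j(v)\notin I$ with probability at most
\[
\frac\eta{18}\cdot2r\Big(\frac{2R}\tau\Big)^{r-1}
=\frac r9\Big(\frac{\sqrt2}\pi\Big)^{r-1}\le2^{-r}.
\]
For the last inequality, note that the sequence $r(2\sqrt2/\pi)^{r-1}$ peaks at $r=10$, where it is below $4$.

Put $Z=|T\setminus I|$. Summing over draws gives $\E Z\le2^{-r}\E|T|\le2^{-r}(|I|+\E Z)$. Hence $\E Z\le2^{1-r}|I|$, and Markov's inequality finishes the proof.
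\end{proof}

For noisy high-dimensional data, every approximate hull may need almost all the points. Sufficiency is a weaker requirement, and it admits a bound free of $N$ and $r$. The truncation level in the next proof is borrowed from \cite{FSS}.

\begin{theorem}\label{net}
For $\eps\in(0,1/2]$, put
\[
K(Y)=(2+kR/\tau)^{C_2k^2}\,\eps^{-C_2k^2/\eps^2}.
\]
An $(\eps,\tau)$-sufficient set of size at most $K(Y)$ can be computed deterministically in time polynomial in $r$, $N$ and $K(Y)$.
\end{theorem}

\begin{proof}
After a rotation, the rows of $Y$ are orthogonal, with norms $\sigma_1\ge\sigma_2\ge\cdots$. Put $\nu=\|Y-Y_k\|_F/\sqrt N$ and $\ell=\lceil16k/\eps^2\rceil$, so that $\sigma_{k+\ell+1}^2\le N\nu^2/\ell$.

Write a column stochastic $B$ as $\sqrt N\,MV^T$, where $V\in\R^{N\times k}$ has orthonormal columns and $M\in\R^{k\times k}$. Then $\|M\|_F\le1$. With $W=YV/\sqrt N$,
\begin{equation}\label{pyth}
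\err_Y(A,B)^2=\tfrac1N\|Y-YVV^T\|_F^2+\|W-YAM\|_F^2 .
\end{equation}
Split $W$ into its first $k$ rows $W^{(1)}$, its next $\ell$ rows $W^{(2)}$, and the rest $W^{(3)}$. If $r$ is small, some blocks are shorter or empty. We have
\[
\|W^{(1)}\|_F\le R,\qquad\|W^{(2)}\|_F\le\nu,\qquad
\|W^{(3)}\|_F\le\sqrt{k/N}\,\sigma_{k+\ell+1}\le\eps\nu/4 .
\]

A ball of radius $b$ in $\R^n$ contains an $a$-net of size $(C(1+b/a))^n$, obtained by projecting the nearby points of a cubic grid onto the ball. Take such nets for $W^{(1)}$, $W^{(2)}$ and $M$, with accuracies $\tau/8$, $\eps\nu/4$ and $\tau/(8\sqrt kR)$, and replace $W^{(3)}$ by zero. (The case $R=0$ is trivial, and for $\nu=0$ the second net is $\{0\}$.) This gives a list of pairs $(\widehat W,\widehat M)$ that does not depend on $B$. Since $\|YA\|_F\le\sqrt kR$, each $B$ has a listed pair with
\begin{equation}\label{close}
\big|\,\|W-YAM\|_F-\|\widehat W-YA\widehat M\|_F\big|\le\tau/4+\eps\nu/2
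\end{equation}
for all column stochastic $A$.

For each listed pair, run $t=\lceil64kR^2/\tau^2\rceil$ Frank--Wolfe steps on $\|\widehat W-YA\widehat M\|_F^2$ over column stochastic $A$, starting from a vertex. Vertices have $k$ nonzero entries, so the output $\widehat A$ has at most $k(t+1)$ nonzero rows. For a squared distance over a convex set of diameter $D$, the objective after $t$ steps is within $4D^2/(t+2)$ of its minimum \cite[Theorem 1]{Jag}. The set of matrices $YA\widehat M$ has $D\le2\sqrt kR$. Hence
\[
\|\widehat W-Y\widehat A\widehat M\|_F\le\min_A\|\widehat W-YA\widehat M\|_F+\tau/2 .
\]

Let $T$ be the union of the supports of all the outputs. Multiplying the three net sizes by $k(t+1)$ gives $|T|\le K(Y)$ for a suitable $C_2$. Given a feasible $(A,B)$, take $\widehat A$ from the pair associated with $B$. Two applications of \eqref{close} give
\[
\|W-Y\widehat AM\|_F\le\|W-YAM\|_F+\tau+\eps\nu .
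\]
By \eqref{pyth}, $\err_Y(\widehat A,B)\le\err_Y(A,B)+\tau+\eps\nu$. Finally, $\nu\le\err_Y(A,B)$ by \eqref{basic}.
\end{proof}

Once a solution is known, its support can be reduced with no dependence on $R/\tau$. We use iterated rounding in the manner of Beck and Fiala \cite{BF}. As in Bansal \cite{Ban}, we keep spare dimensions in order to control second-order terms.

\begin{theorem}\label{round}
Given a feasible $(A,B)$ and $\eps>0$, one can compute in deterministic polynomial time a column stochastic $A'$ with
\[
\err_Y(A',B)\le(1+\eps)\err_Y(A,B).
\]
The nonzero rows of $A'$ are among those of $A$, and there are at most $2\sqrt{kN/\eps}+4k^2$ of them.
\end{theorem}

\begin{proof}
Put $G=Y-Y_k$, $h=\lceil\sqrt{kN/\eps}\rceil$ and $s=\sqrt{N/(k\eps)}$. We may assume $h<N$. Let $H$ index the $h$ longest columns of $G$. The others have squared norm at most $b=\|G\|_F^2/h$.

We modify the columns of $A$ one at a time. As a function of the $j$th column $a$, the quantity $f(a)=\|Y-YAB\|_F^2$ is a polynomial with quadratic part $\omega_j\|Ya\|^2$. Here $\omega_j$ is the squared norm of the $j$th row of $B$. Define
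\[
\Phi(a)=f(a)+2b\,\omega_j\sum_{i\notin H}a_i\max\{1/s-a_i,0\},\qquad
J=\{i\notin H:0<a_i<1/s\}.
\]
Suppose $|J|\ge2k+2$. The vectors $v$ supported on $J$ with $\one^Tv=0$ and $Y_kv=0$ form a space of dimension at least $|J|/2$. The sum of $\|Gv\|^2$ over an orthonormal basis of this space is at most $\|G_J\|_F^2\le|J|b$. So some basis vector has $\|Yv\|^2=\|Gv\|^2\le2b$.

Consider the interval of $t$ on which $a_i+tv_i\in[0,1/s]$ for all $i\in J$. On it, $a+tv$ is a probability vector, and $\Phi(a+tv)$ is a quadratic in $t$ with leading coefficient $\omega_j(\|Yv\|^2-2b)\le0$. Moving to the better endpoint does not increase $\Phi$, and it removes an index from $J$. Repeat until $|J|\le2k+1$.

The column now has at most $s+2k+1$ nonzero entries outside $H$. Since $0\le\Phi-f\le2b\omega_j/s$, the value of $f$ has grown by at most $2b\omega_j/s$. We have $\sum_j\omega_j\le N$ and $hs\ge N/\eps$. So after all columns have been treated, \eqref{basic} gives
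\[
\err_Y(A',B)^2\le\err_Y(A,B)^2+\frac{2\|G\|_F^2}{hs}\le(1+2\eps)\err_Y(A,B)^2 .
\]
The number of nonzero rows is at most $h+k(s+2k+1)\le2\sqrt{kN/\eps}+4k^2$.
\end{proof}

\section{A relative-error AA algorithm}\label{s5}

\begin{algo}[Relative-error archetypal analysis]\label{A3}
Input: $X$, $k$, an admissible $L$, and parameters $\eps,\delta,\tau$.
\begin{enumerate}
\item Let $m$ be the least positive integer with $2\gamma_m\le\tau$. Compute $\tX\in\R^{r\times N}$ by Algorithm \ref{A1}.
\item Compute $T$ by applying Algorithm \ref{A2} to $\tX$.
\item If $K(\tX)<N$, also compute the set of Theorem \ref{net}, and let $T$ be the smaller of the two sets.
\item Let $(\widetilde A,\widetilde B)$ be any minimizer of \eqref{red}.
\item Round $\widetilde A$ to $\widehat A$ by Theorem \ref{round} with $Y=\tX$. Return $(\widehat A,\widetilde B)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{main}
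Let $X\in\R^{d\times N}$ be any matrix with $\opt(X)>0$. Let $\eps\in(0,1/10]$, $\delta\in(0,1/2)$ and $p\ge\min\{k,d\}$, and choose $\tau>0$ with
\begin{equation}\label{tau}
\frac{\eps\Lambda}{2\sqrt N}\le\tau\le\eps\opt(X).
\end{equation}
Apart from step 4, Algorithm \ref{A3} runs in time polynomial in $d$, $N$, $1/\eps$ and $\log(1/\delta)$. The reduced dimension satisfies
\begin{equation}\label{dim}
r\le p+2+C\min\Big\{\frac{\sqrt{N\log(1/(\eps\delta))}}\eps,\ \frac{\rho^2}{\tau^2}\log\frac N\delta\Big\},
\end{equation}
and $\widehat A$ has at most $\min\{|T|,\,2\sqrt{kN/\eps}+4k^2\}$ nonzero rows. With probability at least $1-2\delta$,
\begin{equation}\label{card}
|T|\le\min\Big\{\Big(1+\frac{2^{1-r}}\delta\Big)q(\tX,\tau),\ \Big(2+\frac{kR(X)}\tau\Big)^{Ck^2}\eps^{-Ck^2/\eps^2}\Big\}
\end{equation}
and
\begin{equation}\label{rel}
\frac1{\sqrt N}\|X-X\widehat A\widetilde B\|_F\le(1+10\eps)\opt(X).
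\end{equation}
\end{theorem}

\begin{remark}
The interval \eqref{tau} is nonempty by \eqref{tail}. Its right endpoint is the tolerance used in \cite{HOWX}. When $\Lambda>0$, its left endpoint is a valid choice that requires no knowledge of $\opt(X)$. In the excluded case $\opt(X)=0$, the embedding $L^TX$ is exact and $\co(X)$ has at most $k$ vertices. If step 4 is solved only up to a factor $\alpha$, the proof gives \eqref{rel} with an extra factor $\alpha$.
\end{remark}

\begin{remark}
Take $p=\min\{k,d\}$ and $\tau=\eps\opt(X)$. If $k$, $\eps$, $\delta$ and $R(X)/\opt(X)$ are fixed, then $r=O(\log N)$ and $|T|=O(1)$, whatever the spectrum of $X$. In the worst case \eqref{card} may be no better than $|T|\le N$, and the bound of order $\sqrt N$ on the support is reached only in step 5.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Solving $2\gamma_m\le\tau$ for $m$, and using $\Lambda/\tau\le2\sqrt N/\eps$ and $r\le p+2m$, gives \eqref{dim}. The running time follows from Sections \ref{s3} and \ref{s4}, because Theorem \ref{net} is used only when $K(\tX)<N$. The support bound is Theorem \ref{round}.

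With probability at least $1-2\delta$, the events of Theorems \ref{embed} and \ref{hull} both occur. Assume they do. By \eqref{vec} and \eqref{basic}, $R(\tX)\le(1+\eps)R(X)+\tau\le2R(X)$. Step 3 ensures $|T|\le K(\tX)$, since in any case $|T|\le N$. This proves \eqref{card}.

Every feasible pair has $2\gamma_m\le\tau\le\eps\,\err_X(A,B)$. So \eqref{obj} becomes
\begin{equation}\label{two}
(1-2\eps)\err_X(A,B)\le\err_{\tX}(A,B)\le(1+2\eps)\err_X(A,B).
\end{equation}
The set $T$ is $(\eps,\tau)$-sufficient for $\tX$. Applying this to a minimizer $(A_\star,B_\star)$ of \eqref{aa},
\[
\err_{\tX}(\widetilde A,\widetilde B)\le(1+\eps)\err_{\tX}(A_\star,B_\star)+\tau\le(1+4\eps+2\eps^2)\opt(X).
\]
Theorem \ref{round} and \eqref{two} now give
\[
\err_X(\widehat A,\widetilde B)\le\frac{(1+\eps)(1+4\eps+2\eps^2)}{1-2\eps}\opt(X)\le(1+10\eps)\opt(X),
\]
where the last step uses $\eps\le1/10$.
\end{proof}

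Theorem \ref{main} uses more than $p$ coordinates, and $q(\tX,\tau)$ can exceed the curvature count of $L^TX$. For a direct comparison with \eqref{old}, we record what happens with exactly the reduced data of \cite{HOWX}.

\begin{theorem}\label{same}
Let $p\ge2$, $\tX=L^TX$ and $\tau=\eps\opt(X)>0$. Compute $T$ by Algorithm \ref{A2}, which uses $|T|$ random projections. Then $|T|\le(1+2^{1-p}/\delta)q(\tX,\tau)$ with probability at least $1-\delta$. Every minimizer of \eqref{red} satisfies
\[
\err_X(\widetilde A,\widetilde B)\le\sqrt{(1+\eps)^2\opt(X)^2+4\rho^2}\le(1+\eps)\opt(X)+4\sigma_{p+1}(X).
\]
\end{theorem}

\begin{proof}
On feasible pairs, $\err_X^2=\err_{\tX}^2+\err_E^2$ and $\err_E\le2\rho$. Theorem \ref{hull} gives the size bound, and also $\err_{\tX}(\widetilde A,\widetilde B)\le\opt(\tX)+\tau\le(1+\eps)\opt(X)$. Combine these facts with \eqref{tail}.
\end{proof}

\section{Lower bounds}\label{s6}

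We first allow any reduction at all. It may be nonlinear, and it may be chosen with knowledge of the optimum.

\begin{definition}
A pair $(\tX,T)$, with $\tX\in\R^{r\times N}$ and $\emptyset\ne T\subseteq[N]$, is an \emph{$\eps$-reduction} of $X$ if every minimizer of \eqref{red} has $\err_X\le(1+\eps)\opt(X)$.
\end{definition}

\begin{theorem}\label{low1}
Let $k\ge2$, $\eps\in(0,1]$ and $N\ge100k/\eps$.
\begin{enumerate}
\item[(i)] There is a dataset of $N$ points for which, in every feasible pair with $\err_X(A,B)\le(1+\eps)\opt(X)$, the matrix $A$ has at least $\frac1{21}\sqrt{kN/\eps}$ nonzero rows. In particular, $|T|$ is at least this large in every $\eps$-reduction.
\item[(ii)] There is a dataset of $N$ points for which every $\eps$-reduction has $r+1\ge\max\{k,\frac1{24}\sqrt{N/\eps}\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The support bound in Theorem \ref{main} is therefore optimal up to a constant when, in addition, $N\ge\eps k^3$. By (ii), no method can remove the additive term from \eqref{old} in a dimension that depends only on $k$ and $\eps$.
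\end{remark}

\begin{proof}[Proof of Theorem \ref{low1}]
Fix an integer $1\le\ell\le k/2$, and let $n=\lfloor\sqrt{N/(36\ell\eps)}\rfloor$. The hypotheses give $n\ge2$ and $2\ell n+k\le N/2$. For $j\le2\ell$ and $i\le n$, let $w_{j,i}$ be the vector $e_i-\one/n$ in the $j$th of $2\ell$ mutually orthogonal copies of $\R^n$. For a parameter $\lambda>0$, the dataset in $\R^k\oplus\R^{2\ell n}$ consists of:
\begin{itemize}
\item for each $j\le2\ell$, a cluster of $n$ points $(\lambda e_j,w_{j,i})$;
\item for each $2\ell<j\le k$, a cluster with the single point $(\lambda e_j,0)$;
\item for each $j\le\ell$, at least $N/(2\ell)$ copies of the midpoint $(\lambda(e_{2j-1}+e_{2j})/2,0)$.
\end{itemize}
At least $N/2+2\ell$ points are available for the last item, so the total can be made exactly $N$. Write $X=\left[\begin{smallmatrix}\lambda F\\W\end{smallmatrix}\right]$. Using the cluster means as archetypes shows that
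\begin{equation}\label{up}
N\opt(X)^2\le2\ell(n-1).
\end{equation}

Call $A$ \emph{sparse} if it has at most $\ell n$ nonzero rows, or if each of its columns has at most $n/2$ nonzero entries. We claim that, for large $\lambda$, every feasible pair with sparse $A$ satisfies
\begin{equation}\label{gap}
N\err_X(A,B)^2\ge2\ell(n-1)+\frac N{5n}.
\end{equation}

First suppose that $F=FAB$. Each $e_j$ is then a convex combination of the $k$ columns of $FA$, which lie in the standard simplex. So $FA$ is a permutation matrix. After relabeling, $FA=I$, $B=F$, and the column $a_j$ of $A$ is supported on cluster $j$. Let $s_j$ be the size of its support. Either form of sparsity gives $\sum_{j\le2\ell}s_j\le\ell n$, and hence $\sum_{j\le2\ell}1/s_j\ge4\ell/n$. For $j\le2\ell$, the vectors $Wa_j$ are orthogonal and
\[
\|Wa_j\|^2=\|a_j\|^2-1/n\ge1/s_j-1/n.
\]
The clusters contribute at least $2\ell(n-1)$ to $\|W-WAB\|_F^2$. Adding the midpoints,
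\begin{equation}\label{limit}
\|W-WAB\|_F^2\ge2\ell(n-1)+\frac N{8\ell}\sum_{j\le2\ell}\|Wa_j\|^2\ge2\ell(n-1)+\frac N{4n}.
\end{equation}

In general, $N\err_X^2=\lambda^2\|F-FAB\|_F^2+\|W-WAB\|_F^2$. The feasible pairs with sparse $A$ form a compact set. If \eqref{gap} failed along a sequence $\lambda\to\infty$, a limit point of the offending pairs would satisfy $F=FAB$ and violate \eqref{limit}. This proves the claim.

The right side of \eqref{gap} exceeds that of \eqref{up} by a factor of at least
\[
1+N/(10\ell n^2)\ge1+3.6\eps>(1+\eps)^2.
\]
So no pair with sparse $A$ is within a factor $1+\eps$ of optimal.

For (i), take $\ell=\lfloor k/2\rfloor\ge k/3$. Then $\ell n\ge\frac1{12}\sqrt{\ell N/\eps}\ge\frac1{21}\sqrt{kN/\eps}$.

For (ii), take $\ell=1$. By Carath\'eodory's theorem in $\R^r$, problem \eqref{red} has a minimizer in which each column of $A$ has at most $r+1$ nonzero entries. This $A$ cannot be sparse, so $r+1>n/2\ge\frac1{24}\sqrt{N/\eps}$.

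If $k$ is the larger term in (ii), use instead the points $e_1,\dots,e_k$ and $N-k$ copies of their barycenter. Here $\opt(X)=0$. Zero error forces the archetypes to be $e_1,\dots,e_k$, so each column of $B$ that belongs to a barycenter has $k$ nonzero entries. By Carath\'eodory's theorem, some minimizer of \eqref{red} has at most $r+1$ nonzero entries in every column of $B$. Hence $r+1\ge k$.
\end{proof}

Our embedding preserves every objective value, by \eqref{two}. This is what allows it to be combined with any set $T$ and any approximate solver. For embeddings with this property, its dependence on $\eps$ is optimal as well. Following \cite{CEMMP}, we allow a constant offset.

\begin{definition}
A matrix $\tX\in\R^{r\times N}$ is \emph{$\eps$-cost-preserving} for $X$ if there is $\beta\in\R$ such that $|\err_{\tX}^2+\beta-\err_X^2|\le\eps\,\err_X^2$ on all feasible pairs. Let $r_\star(N,k,\eps)$ be the least $r$ for which every dataset of $N$ points has such a matrix.
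\end{definition}

\begin{theorem}\label{low2}
There is an absolute constant $\eps_0>0$ such that, for $0<\eps\le\eps_0$, $k<N$ and $N\ge\eps^{-2}\log^3(1/\eps)$,
\[
r_\star(N,k,\eps)=\Theta\Big(k+\frac{\sqrt{N\log(1/\eps)}}\eps\Big).
\]
\end{theorem}

For the lower bound we extract a restricted isometry from $\tX$. We then compare rank and Frobenius norm, as in \cite[Theorem 6.8]{FR}, using a Gaussian test vector to retain the logarithm.

\begin{proof}
For the upper bound, use Theorem \ref{embed} and \eqref{tail} with $p=\min\{k,d\}$, $\delta=1/2$ and accuracy $\eps/5$, as in the derivation of \eqref{two}. For the simplex example at the end of the preceding proof, minimizers of $\err_{\tX}$ have $\err_X=0$, so $r_\star\ge k-1$.

Now put
\[
\lambda=\log(1/\eps),\qquad n=\Big\lfloor\frac{\sqrt{N\lambda}}{200\eps}\Big\rfloor,\qquad s=\lfloor N/n\rfloor .
\]
For small $\eps_0$, the hypotheses give $n<N$, $s\ge\lambda$, $s\ge N/(2n)$ and $n/s\ge1/\eps$. Let $P=I_n-\one\one^T/n$ and $X=[P,0]\in\R^{n\times N}$. Suppose that $\tX$ is $\eps$-cost-preserving with $r+1\le n/2$. It suffices to derive a contradiction.

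\emph{Step 1: a restricted isometry.} Translations do not change $\err_{\tX}$, so assume that the columns $\tilde x_i$ of $\tX$ have mean zero, as those of $X$ do. If all columns of $A$ equal a probability vector $a$, then
\[
\err_X^2=(n-1)/N+\|Xa\|^2,\qquad\err_{\tX}^2=\|\tX\|_F^2/N+\|\tX a\|^2 .
\]
Put $\Gamma=\tX^T\tX-X^TX$. Comparing $a$ with the uniform vector eliminates $\beta$ and gives
\[
|a^T\Gamma a|\le\eps(2n/N+\|Xa\|^2).
\]
So $|a^T\Gamma a|\le3\eps/s$ on the convex set $\mathcal A$ of probability vectors with $\|Xa\|^2\le1/s$. For $a,a'\in\mathcal A$ with midpoint $z$,
\[
|a^T\Gamma a'|=\big|2z^T\Gamma z-\tfrac12a^T\Gamma a-\tfrac12a'^T\Gamma a'\big|\le9\eps/s .
\]

Let $u\in\R^n$ be an $s$-sparse unit vector. Complete the positive and negative parts of $u/\sqrt s$ to probability vectors $a^+,a^-\in\mathcal A$ by placing the missing mass on coordinate $N$. With $U=[\tilde x_i-\tilde x_N]_{i\le n}$, we have $X(a^+-a^-)=Pu/\sqrt s$ and $\tX(a^+-a^-)=Uu/\sqrt s$. Therefore $D=U^TU-P$ satisfies
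\begin{equation}\label{rip}
|u^TDv|\le36\eps\qquad\text{for all $s$-sparse unit vectors }u,v.
\end{equation}

\emph{Step 2: the contradiction.} Since $D+I_n$ has rank at most $r+1\le n/2$, we have $\|D\|_F^2\ge n/2$. The $s$ longest columns of $D$ thus form a matrix whose rows $d_i\in\R^s$ satisfy $\sum_i\|d_i\|^2\ge s/2$.

For a standard normal variable $\zeta$, choose $t$ with $\P[|\zeta|\ge t]=s/n$, and put $\omega=\E[\zeta^2\mid|\zeta|\ge t]$. The hazard rate $h$ of the normal law is increasing, so
\[
\omega=1+t\,h(t)\ge\int_0^th(x)\,dx=\log(n/s)\ge\lambda .
\]
Let $\xi\sim\mathcal N(0,I_s)$ and $J=\{i:d_i\ne0,\ |\langle d_i,\xi\rangle|\ge t\|d_i\|\}$. Splitting $J$ into sets of size at most $s$ and using \eqref{rip},
\[
\sum_{i\in J}\langle d_i,\xi\rangle^2\le(36\eps)^2\|\xi\|^2(1+|J|/s).
\]
The left side has expectation $(s/n)\,\omega\sum_i\|d_i\|^2\ge s^2\omega/(2n)$. For $d_i\ne0$, we have $\E[\|\xi\|^2\,1_{\{i\in J\}}]=(s/n)(\omega+s-1)$. So the right side has expectation at most $(36\eps)^2(2s+\omega)$. Consequently,
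\[
1296\,\eps^2\ge\frac s{2n}\cdot\frac{s\omega}{2s+\omega}\ge\frac{s\min\{s,\omega\}}{6n}\ge\frac{N\lambda}{12n^2}\ge\frac{200^2}{12}\eps^2,
\]
which is false.
\end{proof}

\begin{remark}
For $\eps$-reductions, which need only preserve minimizers, Theorems \ref{main} and \ref{low1} determine the dependence of the dimension on $N$ and $k$. They leave a gap in $\eps$. We do not know whether dimension $O(k+\sqrt{N/\eps})$ can be attained in polynomial time.
\end{remark}

\end{document}
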